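# Exact Conservative Inference in Probabilistic Circuits without Class-Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** When features are missing not at random, the robustness of a classification can be measured by its smallest margin over all completions of the data. Villanueva Llerena, Mauá and Antonucci compute this index in deterministic probabilistic circuits that are tree-shaped and class-factorized. We replace both assumptions by a weaker one: the sub-circuits in which the class selects a branch must be structured-decomposable. We then compute the index exactly whenever the classification is robust, and to any relative accuracy in polynomial time in all cases. The exact algorithm is nearly quadratic on trees, nearly linear on trees of bounded width, polynomial on circuits of bounded width, and quasi-polynomial in general. Under the Strong Exponential Time Hypothesis, its exponents for trees and for tree-augmented naive Bayes classifiers are optimal. The algorithms extend to credal circuits with shared nodes.

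**Keywords:** probabilistic circuits · non-ignorable missing data · conservative inference · credal circuits.

## 1 Introduction

This paper shows how to compute the worst-case margin of a circuit classifier over all completions of its missing features, without requiring the circuit to be class-factorized or a tree.

If nothing is known about why values are missing, the conservative inference rule [4, 22] prefers one class to another only when every completion supports that preference. Villanueva Llerena, Mauá and Antonucci [20] measure the strength of the preference by an index $\delta$, the least difference between the joint probabilities of the two classes. They accept a classification when $\delta$ exceeds a nonnegative threshold. Their main theorem computes $\delta$ in linear time in deterministic, tree-shaped, class-factorized circuits. For a Generative Decision Tree [2], the last condition makes the class independent of the features at each leaf, which excludes even naive Bayes leaves.

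The same paper shows that the problem is coNP-hard without class-factorization. That reduction, however, produces a *negative* index, whereas the acceptance rule needs only $\delta^+=\max(\delta,0)$. We show that $\delta^+$ is much easier to compute. Our results concern *class-structured* circuits, which include the class-factorized ones and all deterministic structured-decomposable ones. Below, $N$ is the size of the circuit, $W\le N$ its width, $L$ its bit length, and $n\geq1$ the number of missing features. Logarithms are in base 2.

| Class-structured circuit | Output | Cost |
|---|---|---|
| Class-factorized tree [20] | $\delta$ | $O(N)$ |
| Class-factorized, any shape | $\delta$ | $O(N)$ |
| Any tree | $\delta^+$ | $O(NW\log^2N)$ |
| Any shape | $\delta^+$ | $n^{2\log W}\,\mathrm{poly}(L)$ |
| Any shape | $\delta$ within relative error $\varepsilon$ | $\mathrm{poly}(L,1/\varepsilon)$ |

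The closest other work optimizes ratios. De Cooman and Zaffalon [4] do so for a class of Bayesian and credal networks. Selvam, Van den Broeck and Choi [18], building on [19], do so for compatible deterministic circuits. For positive distributions this gives the sign of $\delta$. It does not give the value, because a difference does not factor across product nodes. Robustness to changes in the parameters, as opposed to completions, is studied in [5, 13, 14].

Our exact method follows the idea of optimizing over a planar convex hull [16]. We bound the size of the hull by subadditivity, as for monotone formulas in [10], and by Gusfield's halving argument [9] (see also [7]). Applied directly, these ideas would require exact comparisons between products of logarithms. We avoid them with a rational merging rule for product nodes (Lemma 2). The approximation scheme adapts the trimming of Pareto sets [17] so that its error survives a subtraction.

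## 2 Probabilistic Circuits and Class-Structured Models

A *probabilistic circuit* (PC) $\mathtt M$ is a rooted acyclic directed graph. Its leaves are indicators $[\![X=x]\!]$ of finite-valued variables, and its inner nodes are weighted sums and products. The *scope* of a node $v$ is the set of variables below it, and $\mathtt M_v$ is the function it computes. All our PCs are smooth (the children of a sum have equal scopes) and decomposable (the children of a product have disjoint scopes). Products have two children. Weights are rational, and arcs of weight zero are removed.

The size $N$ counts nodes and arcs. Bounds stated in terms of $N$ count arithmetic operations and comparisons on rationals of $O(L)$ bits.

An *induced tree* of $v$ is obtained by starting at $v$ and following one arc out of each sum and both arcs out of each product. It has one leaf per variable in the scope, so it spells out a realization. Its nodes of any given scope form a path. A PC is *deterministic* if each realization makes at most one child of each sum positive. A realization then has at most one induced tree. Its value is the product of the weights in that tree, or zero if there is none.

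A PC is *structured* if there is a binary tree over its variables, called a *vtree*, such that every product splits its scope as some vtree node does. From now on $Y$ is the class and $\mathbf X$ are the features.

**Definition 1.** A deterministic PC is *class-structured* if it is given with a family of structured sub-PCs, called *regions*, such that:

1. every path from the root to an indicator of $Y$ meets the root of a region;
2. every sum that precedes the first region root on such a path is selected by the features: for each $\mathbf x$, at most one of its children is positive at $(y,\mathbf x)$ for some $y$.

We retain only regions that are met first on some path. The *width* $W$ is the largest number of nodes of one region that have the same scope.

We call the PC *class-factorized* if all regions have scope $\{Y\}$. This is the property used in the correctness argument of [20]. At the other extreme, every deterministic structured PC, such as a Probabilistic Sentential Decision Diagram [12], is class-structured with a single region. In between are Generative Decision Trees with arbitrary deterministic structured leaf models, whose vtrees may differ from leaf to leaf.

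A useful kind of region is the *tree-augmented naive Bayes* (TAN) classifier [6], in which each feature depends on $Y$ and on its parent in a tree of features. Its PC has a sum node for each feature $X$, parent value $z$ and class $y$. The arc of weight $P(x\mid z,y)$ leads to a node, shared among all $z$, that multiplies $[\![X=x]\!]$ successively by the corresponding sum nodes of the children of $X$, in a fixed order. The root sums over $y$. This PC is deterministic and structured, but in general it is neither a tree nor class-factorized.

## 3 Conservative Inference without Class-Factorization

Fix an observation $\mathbf o$ and distinct classes $y',y''$. The index of [20] is

$$
\delta=\min_{\mathbf u}\,[\mathtt M(y',\mathbf o,\mathbf u)-\mathtt M(y'',\mathbf o,\mathbf u)],
\tag{1}
$$

where $\mathbf u$ ranges over the completions of the missing features. We first record what no algorithm can be expected to do. The Strong Exponential Time Hypothesis (SETH) [11] says that for every $\varepsilon>0$ there is a clause length for which satisfiability on $\nu$ variables cannot be decided in time $O(2^{(1-\varepsilon)\nu})$.

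**Theorem 1.**

*(a) Deciding whether $\delta>0$ is coNP-complete for general deterministic tree-shaped PCs.*

*(b) It is also coNP-complete for uniform mixtures of three fully factorized distributions. Computing a negative $\delta$ is NP-hard for naive Bayes classifiers.*

*(c) Under SETH, for no $\varepsilon>0$ can $\delta^+$ be computed in time $O(N^{2-\varepsilon})$ in tree-shaped class-structured PCs.*

*(d) Under SETH, for no $\varepsilon>0$ can $\delta^+$ be computed in time $d^{(1-\varepsilon)\log n}\,\mathrm{poly}(L)$ in TAN classifiers with at most $d$ values per feature.*

We defer the proof to the end of the paper. Parts (a) and (b) adapt known reductions, and the second claim of (b) is essentially the hardness result of [20]. They show that neither structure nor determinism can simply be dropped, and that negative indices have to be approximated. Parts (c) and (d) are matched by the algorithm that follows.

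### Reduction to the regions

For a node $v$, let $A'_v$ be the set of completions $\mathbf u$, restricted to its scope, for which $(y',\mathbf o,\mathbf u)$ has an induced tree. Define $A''_v$ likewise with $y''$, and put $A_v=A'_v\cup A''_v$. Nodes with $A_v=\emptyset$ are ignored.

By determinism, bottom-up passes compute $|A'_v|$, $|A''_v|$, and the least and greatest values $\mathrm{lo}_v,\mathrm{hi}_v$ of $\mathtt M_v(y',\mathbf o,\cdot)$ on $A'_v$. The counts use unit weights, and the extremes replace sums by minima or maxima over the children $c$ with $A'_c\ne\emptyset$.

If $Y$ is in the scope of $v$, let $\delta_v$ be the minimum in (1) for $\mathtt M_v$, taken over $A_v$ only. Above the regions it satisfies the following recursion.

*Sum nodes.* By Definition 1, $A_v$ is the disjoint union of the sets $A_c$ of the children. Hence

$$
\delta_v=\min_c w_{vc}\,\delta_c,\qquad |A_v|=\sum_c|A_c|.
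\tag{2}
$$

*Product nodes.* If the children are $c$ and $e$, with $Y$ in the scope of $c$, then $A_v=A_c\times A_e$ and

$$
\delta_v=\begin{cases}\delta_c\,\mathrm{lo}_e&\text{if }\delta_c\ge0,\\ \delta_c\,\mathrm{hi}_e&\text{if }\delta_c<0.\end{cases}
\tag{3}
$$

At the root $v$, we have $\delta=\delta_v$ if $A_v$ contains every completion, and $\delta=\min(\delta_v,0)$ otherwise.

This is the recursion of [20], with the supports made explicit and with the two cases of their Equation (5) interchanged, as minimization requires. It does not need a tree. It also commutes with taking positive parts and preserves any relative error below 1. It therefore suffices to find $|A_r|$, together with $\delta_r^+$ or an approximation of $\delta_r$, at each region root $r$.

### Pairing the two evaluations

Fix a region with root $r$, and order its nodes so that parents precede children. Write $P(\mathbf u)=\mathtt M_r(y',\mathbf o,\mathbf u)$ and $Q(\mathbf u)=\mathtt M_r(y'',\mathbf o,\mathbf u)$, and drop the subscript from $A'_r,A''_r$.

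We use a variant of the usual product of circuits [19]. The *paired circuit* $\mathtt C$ has root $(r,r)$, and its nodes are pairs $(i,j)$ of nodes of equal scope.

- If $i=j$ is a sum, then $(i,i)$ is a sum. For all children $c,e$ of $i$, it has an arc to $(c,e)$ labelled $(w_{ic},w_{ie})$.
- If $i\ne j$ and at least one is a sum, we expand whichever sum comes first in the order. Expanding $i$ gives arcs to the pairs $(c,j)$, labelled $(w_{ic},1)$. Expanding $j$ gives arcs to the pairs $(i,e)$, labelled $(1,w_{je})$.
- If both are products, they split their scope in the same way, and $(i,j)$ is the product of the two pairs of corresponding children.
- Otherwise both are leaves. The pair is kept if it is $([\![Y=y']\!],[\![Y=y'']\!])$, or if both leaves indicate the same feature value and this value agrees with $\mathbf o$.

We delete whatever lies in no induced tree of the root. The *value* of an induced tree of $\mathtt C$ is the coordinatewise product of its labels.

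**Lemma 1.** *The induced trees of a node $(i,j)$ correspond bijectively to the completions $\mathbf u\in A'_i\cap A''_j$. The tree of $\mathbf u$ has value $(\mathtt M_i(y',\mathbf o,\mathbf u),\mathtt M_j(y'',\mathbf o,\mathbf u))$ and at most $2N$ nodes. If the region has size $N_r$, then $\mathtt C$ has size $O(N_r^2)$. If the region is a tree, then $\mathtt C$ is a tree of size $O(N_rW)$.*

*Proof.* An induced tree of $(i,j)$ projects to induced trees of $i$ and $j$ that agree on the features. Conversely, the rules interleave any two such trees in exactly one way, using up at least one of their nodes at each step. Determinism now gives the first two claims.

The nodes and arcs of $\mathtt C$ are indexed by pairs of nodes or arcs of the region, and there are at most $N_rW$ nodes. In a tree, the paths from $r$ to $i$ and to $j$ are unique, and the rules fix their interleaving. So only one path leads to $(i,j)$. These size bounds hold even before the deletions. □

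Counting the induced trees of $\mathtt C$ gives $|A'\cap A''|$. This yields $|A_r|$ and tells us whether $A''\subseteq A'$. Moreover,

$$
\delta_r=\min\Big\{\min_{A'\cap A''}(P-Q),\ \ \min_{A'}P,\ \ -\max_{A''\setminus A'}Q\Big\},
\tag{4}
$$

where terms over empty sets are omitted. The middle term may range over all of $A'$ because $P\ge P-Q$, and it equals $\mathrm{lo}_r$. If the last term is present, then $\delta_r^+=0$. For the exact algorithm, only the positive part of the first term remains to be found.

### Exact computation

For a finite nonempty set $S\subset(0,\infty)^2$ and $\lambda>0$, put

$$
f_S(\lambda)=\min_{(p,q)\in S}(p-\lambda q).
$$

The *front* $E(S)$ consists of the points that are the unique minimizer at some $\lambda$ with $f_S(\lambda)>0$. They correspond to the nonzero linear pieces of $f_S^+$. Since $f_S$ is continuous and decreasing, $E(S)$ and $f_S^+$ determine each other, and $f_{E(S)}^+=f_S^+$.

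At each node of $\mathtt C$ we compute the front of the set $S$ of values of its induced trees. At the root, $f_S^+(1)$ is the number we need.

List a front as $(p_1,q_1),\dots,(p_m,q_m)$ by increasing $q$. Define its *steps* and their *keys* by

$$
(s_i,t_i)=\Big(\frac{p_{i+1}}{p_i},\frac{q_{i+1}}{q_i}\Big),\qquad \kappa_i=\frac{s_i-1}{t_i-1}.
$$

Points $i$ and $i+1$ tie at $\lambda_i=\kappa_ip_i/q_i$, with common value $p_i(1-\kappa_i)$. A list with increasing $q$ is its own front exactly when the $\lambda_i$ are positive and increasing and these values are positive. Equivalently,

$$
1<s_i<t_i\qquad\text{and}\qquad \kappa_i\,t_i/s_i<\kappa_{i+1}.
\tag{5}
$$

In particular, the keys of a front increase. The second condition says that the list is strictly convex at point $i+1$, with $q$ drawn horizontally. It involves only the two adjacent steps.

*Leaves.* The front is $\{(1,1)\}$.

*Sum nodes.* Multiplying a set by a label $(\alpha,\beta)$ multiplies its front by that label, since the new function is $\alpha f_S(\lambda\beta/\alpha)$. Also $f^+_{S\cup T}=\min(f_S^+,f_T^+)$, so $E(S\cup T)=E(E(S)\cup E(T))$.

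*Product nodes.* The value set has the form $ST=\{(pp',qq'):(p,q)\in S,\ (p',q')\in T\}$. Its front is found by merging.

**Lemma 2.** *Start from the product of the first points of $E(S)$ and $E(T)$, and apply the steps of both fronts in nondecreasing order of key. The resulting list of $|E(S)|+|E(T)|-1$ points of $ST$ contains $E(ST)$.*

*Proof.* Suppose that point $i$ of a front is the unique minimizer at $\lambda$. Then $\lambda_{i-1}<\lambda<\lambda_i$, omitting undefined bounds. The number $\tau=\lambda q_i/p_i$ therefore satisfies

$$
\kappa_{i-1}<\kappa_{i-1}t_{i-1}/s_{i-1}<\tau<\kappa_i .
$$

So this point is reached from the first by applying exactly the steps with key below $\tau$.

Now let $(pp',qq')\in E(ST)$ be the unique minimizer at $\lambda$, with positive value. Holding one factor fixed shows that $(p,q)$ is the unique minimizer in $S$ at $\lambda q'/p'$, and that $(p',q')$ is the unique minimizer in $T$ at $\lambda q/p$. Both values are positive. In both cases $\tau$ equals $\lambda qq'/(pp')$. The product is thus reached by applying all steps of either front with key below this one number, and these steps form a prefix of the merged list. □

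Front length is therefore subadditive under both unions and products. Both operations can also be charged to the shorter list.

**Lemma 3.** *Fronts of lengths $m\le m'$ can be combined, by union or by product, in $O((m+h)\log(2m'))$ operations, where $h$ is the number of points deleted. Multiplication by a label takes $O(1)$ operations.*

*Proof.* Store the first point, and keep the steps in a balanced search tree that records the product of the steps in each subtree. Searching by key or by $q$, and inserting or deleting a step or a point, take logarithmically many operations. A label changes only the first point.

For a product, multiply the first points and insert the steps of the shorter front by key. For a union, insert its points by $q$, keeping the smaller $p$ in case of a tie. In either case, convexity can fail at only $O(m)$ points, next to the insertions.

Delete an offending point, recheck its two neighbours, and repeat. A deleted point lies on or above the segment joining its neighbours, so $f$ is unchanged. Finally, delete the first point while the first step has $s\le1$, and the last point while the last step has $s\ge t$. This preserves $f^+$ and leaves a list satisfying (5). □

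It remains to bound the fronts when nodes are shared. Let $\Gamma\ge1$ bound the number of product nodes of $\mathtt C$ that have any one scope. We can always take $\Gamma=W^2$. For a TAN region we can take $\Gamma=d$. Indeed, a surviving pair of products over features has class $y'$ on the left, class $y''$ on the right, and the same value $x$ on both sides.

**Lemma 4.** *Every front in $\mathtt C$ has at most $N(3\Gamma)^{\lceil\log n\rceil}$ points.*

*Proof.* Fix a node of $\mathtt C$ and consider the vtree of its scope. Each induced tree has one product at each inner vtree node. We place its sums on the vtree edge above their scope, adding an edge above the root. Call a vtree node a *fork* if both of its subtrees contain missing features. There are at most $n-1$ forks.

Cut the vtree at some forks, each cut separating the parts above, to the left and to the right. Prescribe the product of $\mathtt C$ used at each cut, in a way that some induced tree realizes. The portions of an induced tree on the resulting pieces can then be chosen independently. Let $V(m)$ bound the length of the front of the values of the portions on any piece with at most $m$ uncut forks.

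A piece without uncut forks contains at most one missing feature, and the value of that feature determines the portion. Otherwise, two portions extended in the same way would give two induced trees for one completion, contrary to Lemma 1. Hence $V(0)\le N$.

A piece with $m\ge1$ uncut forks has a centroid fork, whose cut leaves three pieces with at most $\lfloor m/2\rfloor$ uncut forks each. For each of at most $\Gamma$ prescriptions at this fork, the value set is the product of three value sets. Subadditivity gives $V(m)\le3\Gamma\,V(\lfloor m/2\rfloor)$. Starting from $n-1$, we reach zero after $\lceil\log n\rceil$ halvings. □

### Indices of either sign

**Lemma 5.** *For $0<\varepsilon<1$, a number within $\varepsilon|\delta_r|$ of $\delta_r$ can be computed in time $\mathrm{poly}(L,1/\varepsilon)$.*

*Proof.* We may assume that $1/\varepsilon$ is an integer. The maps $x\mapsto x\pm\varepsilon|x|$ are increasing, so it suffices to approximate each term of (4). The middle term is known exactly. Put $\theta=1+\varepsilon/(4N)$, so that $1-\varepsilon\le\theta^{-2N}\le\theta^{2N}\le1+\varepsilon$.

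For the first term, propagate sets of values up $\mathtt C$, trimming at each node. In each bucket $\theta^\ell\le q<\theta^{\ell+1}$, keep one point with the least ratio $p/q$. Since $|\log q|=O(L)$, there are $O(LN/\varepsilon)$ buckets.

We claim that for every induced tree with $m$ nodes and value $(p,q)$, some retained point $(\tilde p,\tilde q)$ satisfies

$$
\tilde q=cq,\qquad \tilde p\le cp,\qquad \theta^{-m}\le c\le\theta^{m}
$$

for some $c$. Labels and unions preserve this relation, and at a product the two factors $c$ multiply. Trimming changes $\tilde q$ by a factor of at most $\theta$ and does not increase $\tilde p/\tilde q$. The claim follows by induction.

Consequently $\tilde p-\tilde q\le c(p-q)$. Every retained point is a true value, so the least retained difference has relative error at most $\varepsilon$.

For the last term, give each arc of weight $w$ the integer $\ell$ with $\theta^\ell\le w<\theta^{\ell+1}$. Let $\ell(\mathbf u)$ be the sum of these integers over the induced tree of $(y'',\mathbf o,\mathbf u)$. Use the monomials $z^\ell$ as weights on the $y''$ side, and weight 1 on the $y'$ side. One pass over the region computes $\sum_{A''}z^{\ell(\mathbf u)}$, and one pass over $\mathtt C$ computes $\sum_{A'\cap A''}z^{\ell(\mathbf u)}$. These Laurent polynomials have polynomially many terms, with coefficients of polynomial length. If $e$ is the largest exponent in their difference, then

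$$
\theta^e\le\max_{A''\setminus A'}Q\le\theta^{e+N}.\qquad\square
$$

We can now state the main result.

**Theorem 2.** *Let $\mathtt M$ be a class-structured PC.*

*(i) If $\mathtt M$ is tree-shaped, $\delta^+$ can be computed exactly in $O(NW\log^2N)$ operations.*

*(ii) For any shape, $\delta^+$ can be computed exactly in time $n^{2\log W}\,\mathrm{poly}(L)$. If the regions are TAN classifiers with at most $d$ values per feature, time $d^{\log n}\,\mathrm{poly}(L)$ suffices.*

*(iii) For any shape and either sign of $\delta$, a number within $\varepsilon|\delta|$ of $\delta$ can be computed in time $\mathrm{poly}(L,1/\varepsilon)$.*

*(iv) If $\mathtt M$ is class-factorized, of any shape, $\delta$ can be computed exactly in $O(N)$ operations.*

*Proof.* Equations (2) and (3) cost $O(N)$, so we need only account for the regions.

For (i), the paired circuit of a region is a tree of size $K=O(N_rW)$. Combine children two at a time. By subadditivity, a front has no more points than there are leaves below it. Charge the length of the shorter front to the leaves of the smaller subtree. Each leaf is charged at most $\log K$ times, so there are $O(K\log K)$ insertions, and hence $O(K\log K)$ deletions. Lemma 3 gives $O(K\log^2K)$ operations. The regions of a tree are disjoint, so $\sum_rN_r\le N$.

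For (ii), copy each front before using it. By Lemmas 3 and 4, the time is $\Gamma^{\log n}\,\mathrm{poly}(L)$. Substitute $\Gamma=W^2$ or $\Gamma=d$.

Part (iii) follows from Lemma 5. For (iv), evaluating all nodes of scope $\{Y\}$ at $y'$ and at $y''$ gives every $\delta_r$ and $|A_r|$. □

For example, Generative Decision Trees with naive Bayes leaves over variables of bounded cardinality have bounded width. Their positive indices cost $O(N\log^2N)$ operations, although their negative indices are NP-hard to compute.

## 4 Incomplete Training Data

Missing training values are modelled in [20] by a *credal* PC [14]. Each sum node $v$ has its own weight vector, subject to

$$
0\le\underline w_{vc}\le w_{vc}\le\overline w_{vc},\qquad \sum_cw_{vc}=1,
$$

and the minimum in (1) is also taken over these vectors. We tighten the bounds so that each is attained, and remove arcs with upper bound zero. The credal PC is class-structured if Definition 1 holds when all remaining arcs have positive weight. The sets $A'_v,A''_v$ were defined by induced trees, so they do not depend on the weights.

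The difficulty is that a shared node must use the same weights for both classes, even if their evaluations reach it along different paths. The order of expansion in $\mathtt C$ takes care of this.

**Lemma 6.** *In an induced tree of $\mathtt C$, each sum node of the region is expanded at most once.*

*Proof.* A sum $v$ occurs at most once in each of the two projected trees. Suppose that it occurs in both. The pairs with the scope of $v$ form a path. If one coordinate reaches $v$ first, the other is then at a proper ancestor of $v$ with the same scope. That ancestor is a sum and precedes $v$ in the order, so it is expanded first. Hence the path reaches $(v,v)$, where both occurrences are expanded together. □

Thus, for a fixed completion, the labels in its induced tree vary independently. Each label ranges over a segment or over the projection of a weight set onto two coordinates. Such a projection is a rectangle cut by two bounds on the sum of the coordinates, so it has at most six vertices. The difference $P-Q$ is affine in each label separately. We may therefore replace each label by its set of vertices, and treat multiplication by that set as one more product.

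**Theorem 3.** *Parts (i)–(iii) of Theorem 2 hold for class-structured credal PCs. Part (iv) holds when each region is a single sum over indicators of $Y$.*

*Proof.* For a fixed completion, each sum used outside the active region contributes one weight, common to both classes. These sums are distinct from one another and from those of the active region. So (2) and (3) remain valid if (2) uses $\underline w_{vc}$ when $\delta_c\ge0$ and $\overline w_{vc}$ otherwise, and if $\mathrm{lo}$ and $\mathrm{hi}$ use lower and upper weights. Equation (4) remains valid with lower weights in its second term and upper weights in its third. This already proves the last claim, since the first term is then a minimum over at most six vertices.

For the exact algorithm, if $\mathrm{lo}_r=0$ then $\delta_r^+=0$. Otherwise no label vertex has first coordinate zero. Vertices with second coordinate zero may be discarded, because the differences they produce are at least $\mathrm{lo}_r$. After deleting the parts of $\mathtt C$ left without values, all values are positive, and Lemmas 2 and 3 apply.

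In a tree, the label sets increase the size by a constant factor. In Lemma 4, each portion now yields a product of at most $2N$ sets of at most six points. Hence $V(0)=O(N^2)$, and the recurrence is unchanged. This proves (i) and (ii).

For (iii), add a bucket for $q=0$, in which we keep the least $p$. The invariant of Lemma 5 is preserved. □

## 5 Conclusion

Class-factorization and tree shape are not needed to measure how robust a robust classification is. In precise and credal class-structured circuits, positive indices can be computed exactly, and all indices admit a fully polynomial approximation scheme. Under SETH, the exponent 2 for trees and the exponent $\log n$ for TAN classifiers are optimal. Unless P = NP, no comparable approximation scheme exists for forests, even with three one-leaf trees.

We have not shown that the factor 2 in the exponent of $n^{2\log W}$ is necessary, and we have not evaluated the algorithms experimentally.

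## Proof of Theorem 1

All features below are missing, and $P,Q$ denote the values of the whole circuit at $y',y''$. A completion with $P\le Q$ certifies that $\delta\le0$, which gives membership in coNP.

**(a)** We use the standard device behind the hardness of conjoining decomposable circuits (cf. [3]). Given a 3-CNF formula, create one Boolean feature for each occurrence of a variable. Let $P$ be a product over the clauses, with factor 1 if the features of the clause satisfy it and 3 otherwise. Let $Q$ be twice a product over the variables, with factor 1 if all occurrences agree and 0 otherwise.

Each factor is a sum of at most eight disjoint products of indicators. Hence $[\![Y=y']\!]P+[\![Y=y'']\!]Q$ is a deterministic tree. Its index is positive exactly when the formula is unsatisfiable.

**(b)** We use a quadratic, as in [20]. Subset Product is NP-complete [8]: given positive integers $z_1,\dots,z_n,t$, decide whether $X(\mathbf u)=\prod_iz_i^{u_i}$ equals $t$ for some $\mathbf u\in\{0,1\}^n$.

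Normalize $X^2$, $X$ and $1$ to product distributions, with normalizing constants $Z_1,Z_2,Z_3$. Attach to them independent class distributions in which the probabilities of $y'$ and $y''$ differ by $\gamma Z_1$, $-2t\gamma Z_2$ and $t^2\gamma Z_3$, where $\gamma=1/(Z_1+2tZ_2+t^2Z_3)$. The uniform mixture has $P-Q=\gamma(X-t)^2/3$. So $\delta>0$ exactly when there is no solution.

For the second claim, $P=X^2$ and $Q=2tX$ define a naive Bayes classifier up to normalization. Its index is negative, and equals $-t^2$ exactly when there is a solution.

**(c)** Under SETH, no algorithm decides in time $m^{2-\varepsilon}\mathrm{poly}(h)$ whether two lists of $m$ vectors in $\{0,1\}^h$ contain an orthogonal pair $a,b$, one from each list [21]. Pad $m$ to a power of two by repetition. The binary features encode two indices $I,J$ and a vector $Z\in\{0,1\}^h$.

Let $P=3$ if $Z$ is 1 on the support of $a_I$, and $P=4$ otherwise. Let $Q=2$ if $Z$ is 0 on the support of $b_J$, and $Q=0$ otherwise. Then $\delta=1$ if there is an orthogonal pair, and $\delta=2$ if there is none.

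The complement of a subcube of $\{0,1\}^h$ is a disjoint union of at most $h$ subcubes. The model is therefore a weighted sum of $O(mh)$ disjoint subcubes. Writing each as a product over all variables in a fixed order gives a deterministic structured tree of size $O(mh(h+\log m))$.

**(d)** We build two additive functions of a word whose values lie on or above a parabola, and then encode a formula in the words that lie on it. The recursion through reversed and shifted copies is modelled on the parametric path constructions of [1, 7, 15].

*Words on a parabola.* Fix $D\ge2$. A word of order $j$ is an element $v\in\{0,\dots,D-1\}^{2^j}$. A *chain function* is a sum $f(v)=\sum_if_i(v_i,v_{i+1})$ of integer tables, and $\|f\|=\sum_i\max|f_i|$.

For $j\ge1$, let $s$ be the reversed first half of $v$, let $t$ be its second half, and let $r=t_1-s_1$ be the middle jump. Every word of order 0 is *regular*, and has no digits. A word of order $j$ is regular if $s$ is regular and $t=s+r$ entrywise. Its *digits* $r_1,\dots,r_j$ are those of $s$ followed by $r$. Three facts follow by induction:

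- Translation preserves regularity and digits.
- The digits determine a regular word up to translation.
- In a regular word, $|v_{i+1}-v_i|=|r_g|$ whenever $i$ is an odd multiple of $2^{g-1}$.

We define chain functions $a^{(j)},b^{(j)}$ and bounds $H_j\ge\|a^{(j)}\|$, starting from $a^{(0)}=b^{(0)}=0$ and $H_0=1$. Write $a,b,H$ for those of order $j-1$. Inductively, $a$ has the form $\sum_ic_i(v_{i+1}-v_i)$. Put $h(v)=\sum_ic_iv_i(v_{i+1}-v_i)$, so that $\|h\|\le DH$ and $h(s+r)-h(s)=r\,a(s)$. With $B=13DH$, set

$$
\begin{aligned}
a^{(j)}(v)&=B\,[a(s)+a(t)]+r,\\
b^{(j)}(v)&=2B^2[b(s)+b(t)]+4B\,[h(t)-h(s)]+r^2.
\end{aligned}
$$

These are chain functions, $a^{(j)}$ has the required form, and we may take $H_j=27DH^2$. All table entries have $O(2^j\log D)$ bits.

We claim that $b^{(j)}\ge(a^{(j)})^2$, with equality exactly on the regular words, and that $a^{(j)}$ determines the digits of a regular word. Expanding gives $b^{(j)}-(a^{(j)})^2=B^2F+BG$, where

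$$
\begin{aligned}
F&=2[b(s)-a(s)^2]+2[b(t)-a(t)^2]+[a(s)-a(t)]^2,\\
G&=4[h(t)-h(s)]-2r\,[a(s)+a(t)].
\end{aligned}
$$

By induction, $F$ is a nonnegative integer. It vanishes exactly when $s$ and $t$ are regular with the same digits, that is, when $v$ is regular. In that case $G=0$. Otherwise $F\ge1$ and $|G|\le12DH<B$, so the difference is positive. Finally, on a regular word $a^{(j)}=2B\,a(s)+r$ with $|r|<B$, which determines both $r$ and $a(s)$. This proves the claim.

*Encoding a formula.* Take a CNF formula with clauses of fixed length $\omega$. Pad its $\nu$ variables to $k^2$, where $k=\lceil\sqrt\nu\rceil$, and split them into $k$ groups of $k$. Remove duplicate clauses, then repeat clauses until there are $2^\mu$ of them, with $\mu=O(\log k)$.

Put $D=k2^k$ and $n=2^{k+\mu}$. Divide the $n$ positions into consecutive blocks of length $2^k$, one per clause. Feature $i$ takes values $u_i=(v_i,e_i)$ with $0\le v_i<D$ and $1\le e_i\le\omega$, so $d=\omega D$.

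Let $\pi(\mathbf u)$ count the positions $i$, with $i+1$ in the same block, at which at least one of the following holds:

- $e_i\ne e_{i+1}$;
- literal $e_i$ of the block's clause lies in group $g$, the position $i$ is an odd multiple of $2^{g-1}$, and the last $k$ bits of $|v_{i+1}-v_i|$, read as an assignment to group $g$, falsify that literal.

From now on let $a=a^{(k+\mu)}$ and $b=b^{(k+\mu)}+\pi$. These are chain functions of $\mathbf u$, and $b-a^2$ is a nonnegative integer.

If $b-a^2=0$, then $v$ is regular and each block selects one literal. Each block contains a testing position for every group, so the assignment read from $|r_1|,\dots,|r_k|$ satisfies all selected literals. Conversely, a satisfying assignment gives digits $r_1,\dots,r_k\in[0,2^k)$. Append $\mu$ zero digits and build the regular word from the single entry 0. Its entries lie in $[0,D)$, and selecting true literals gives $\pi=0$. Thus $\min(b-a^2)=0$ exactly when the formula is satisfiable.

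*Passing to probabilities.* Let $H=\max(1,\|a\|,\|b\|)$ and $\eta=1/(100H^3)$. In terms of the tables $a_i,b_i$, define

$$
X=\prod_i(1+\eta a_i),\qquad Z=\prod_i(1+\eta^2b_i/2),\qquad P=2XZ,\qquad Q=X^2.
$$

If $\sigma=\sum_i|x_i|\le1$, then $|\prod_i(1+x_i)-1-\sum_ix_i|\le\sigma^2$. Hence

$$
|X-1-\eta a|\le\eta^2H^2,\qquad |Z-1-\eta^2b/2|\le\eta^4H^2/4,
$$

and in particular $|X-1|\le2\eta H$ and $|Z-1|\le\eta^2H$. Since $P-Q=1-(X-1)^2+2X(Z-1)$, we obtain

$$
\big|P-Q-1-\eta^2(b-a^2)\big|\le3\eta^3H^3+4\eta^3H^2+\tfrac12\eta^4H^2<\eta^2/4 .
$$

So $\min(P-Q)$ is positive, and it is below $1+\eta^2/2$ exactly when the formula is satisfiable.

Both $P$ and $Q$ are products of positive rational factors on consecutive features. Summing out the features from last to first computes their total masses and writes each as a multiple of a Markov chain, in time polynomial in the size of the tables. Dividing by the combined mass gives a TAN classifier, whose index is $\min(P-Q)$ divided by that known mass.

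The construction takes time $2^{O(k)}$, so $L=2^{O(k)}$. Both $\log n$ and $\log d$ equal $k+O(\log k)$. An algorithm as in (d) would therefore decide satisfiability in time

$$
2^{(1-\varepsilon)k^2+O(k\log k)}=2^{(1-\varepsilon+o(1))\nu}
$$

for every fixed $\omega$, contradicting SETH. □
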